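# Asymptotically and Minimax Optimal Bandits under Weighted Information and Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit under weighted information, an agent divides unit power among $K$ arms, and each outcome becomes more accurate as its arm receives more power. Müller and Rojas determined the optimal logarithmic regret when the errors are independent and Gaussian. We show that no probabilistic model of the errors is needed. The disturbance may be chosen by an adversary that knows the means, the past and the current power profile. The agent hides only one random phase of its input per round.

We construct one anytime policy with two guarantees. Under disturbances of bounded, unknown powers $\sigma_k^2$, its regret is at most $(\sum_{k\ne k^\star}\sigma_k^2/\Delta_k+o(1))\log T$, which is exactly the Gaussian lower bound. For means in the unit disc and any disturbance of $\ell_2$-norm $\mathcal E$, its regret is $O(\mathcal E\sqrt{\log K}+\log K)$ at every horizon. The term $\mathcal E\sqrt{\log K}$ is unavoidable, and policies that play one arm at a time incur order $\mathcal E\sqrt K$.

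The second guarantee comes from a dissipation inequality for power iteration with random phases. The inequality holds for every normal matrix and gives the exact minimax constant for the regret in output power. As an application, we obtain the minimax rate for estimating the gain of a linear system under arbitrary disturbances.

## 1 Introduction

The multi-armed bandit goes back to Thompson [1], and its exact asymptotic theory to Lai and Robbins [2]. That theory prices exploration through a likelihood: an inferior arm must be sampled until the data rule out every model in which it is the best. The optimal constants therefore depend on a probabilistic description of the noise.

Müller and Rojas [3] studied a bandit in which the agent may spread its power over several arms, at the cost of noisier outcomes. For independent Gaussian noise, they showed that Weighted Thompson Sampling (WTS) attains the optimal logarithmic regret without knowing the variances. They left open the non-Gaussian case and problem-independent bounds.

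Their model comes from robust control. The arms are the frequencies of a multisine input, and the largest mean in magnitude is the gain of an unknown system. In robust control, however, a disturbance is usually an arbitrary signal measured by its energy or its power. We ask what regret is possible against such a signal.

The disturbance appears to have a large advantage. It has energy of order $T$, whereas an efficient agent spends only order $\log T$ on exploration. We let the agent rotate its input by a random phase, which costs no power. The rotation removes any bias, but the adversary can still save its energy and release it on the arms and rounds that matter most. We prove that this freedom does not increase the regret constant.

#### Our contributions

This work provides:

1. a policy, Certified Power Iteration (CPI), that attains the optimal Gaussian constant of [3] under every adaptive disturbance of bounded power;
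2. a bound for the same policy that is linear in the $\ell_2$-norm of the disturbance, logarithmic in $K$, and independent of the horizon and the gaps;
3. matching lower bounds, which show that spreading reduces the worst-case dependence on the number of arms from $\sqrt K$ to $\sqrt{\log K}$;
4. a dissipation inequality for randomized power iteration, with an asymptotically sharp constant; and
5. the minimax rate of gain estimation under arbitrary disturbances.

Section 2 gives the model and Section 3 the lower bounds. Section 4 develops the policy, Section 5 treats gain estimation, and Section 6 concludes. The proofs are in the appendix.

### 1.1 Related work

Weighted information and WTS were introduced in [4]. The unknown-variance problem was solved in [5] for policies that play one arm per round, and in [3] for spreading policies. The paper [3] is the closest earlier work. Chen and Li [6] study a family of divisible-resource models with stochastic noise. For ordinary bandits with exponential-family rewards, Ménard and Garivier [7] give a policy that is both minimax and asymptotically optimal. In nonparametric bandits, adapting to an unknown range or unknown moments has a cost [8, 9].

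Bandits with corrupted rewards [10] allow adversarial errors, and the Gaussian constant was recently attained in that setting up to a term proportional to the total corruption [11]. For a disturbance of constant power, that term is linear in $T$. Semiparametric bandits allow a bounded adversarial shift common to all arms, and randomization yields logarithmic regret there [12]. Our disturbance is unbounded and differs between arms, and we obtain the exact constant.

Randomizing an input to neutralize arbitrary noise is an established idea in estimation [13] and in coding for arbitrarily varying channels [14]. Random-phase multisines are standard in system identification [15].

Power iteration was proposed for gain estimation in [16] and shown to be biased under noise in [17]. Tu, Boczar and Recht [18] proved lower bounds for Gaussian noise and noted that a non-asymptotic analysis of this estimator was open. We give such an analysis for a randomized version. The noisy power method of Hardt and Price [19] permits adversarial errors, but requires their component along the leading eigenvector to be at most of order $\mathrm{gap}/\sqrt K$. Gap-free bounds are known for independent stochastic matrices [20]. With a hidden phase, we need no gap, no independence and no condition on that component.

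Several of our tools are borrowed. Bounding a growth rate by subharmonicity is Herman's method [21]. Our potential function resembles those of multiplicative-weights algorithms [22]. The confidence regions use the method of mixtures [23], and committing after a test follows [24]. The lower bounds use standard changes of measure [25].

## 2 Problem formulation

We identify the two-dimensional means of [3] with complex numbers $\mu_1,\dots,\mu_K$, where $K\ge2$. Write
$$\beta=\max_k|\mu_k|,\qquad \Delta_k=\beta-|\mu_k|,\qquad L=1+\log K .$$
When the best arm is unique, we call it $k^\star$. Round $t$ has three steps.

1. The agent chooses a power profile $p^t$, with $p^t_k\ge0$ and $\sum_kp_k^t=1$.
2. The environment chooses a disturbance $E^t\in\mathbb C^K$. It may randomize, and it knows $\mu$, the policy, the whole past and $p^t$.
3. A number $\omega_t$ is drawn uniformly from the unit circle, independently of everything so far. For every arm with $p^t_k>0$, the agent observes
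$$X^t_k=\mu_k+\frac{\omega_tE^t_k}{\sqrt{p^t_k}}.\tag{1}$$

The factor $\omega_t$ is supplied by the agent. If it applies the input $U_k=\bar\omega_t\sqrt{p_k^t}$ and measures $\mu_kU_k+E_k^t$, then dividing by $U_k$ gives (1).

We consider the expected regrets
$$R(T)=\mathbb E\sum_{t\le T}\sum_kp_k^t\Delta_k,\qquad Q(T)=\mathbb E\sum_{t\le T}\sum_kp_k^t\big(\beta^2-|\mu_k|^2\big).$$
The first is the regret of [3]. The second is the loss of output power, which is the regret for the reward in Section 2.1 of [3]. They satisfy $\beta R\le Q\le2\beta R$. A policy is *non-spreading* if every profile is supported on one arm.

The energy and the $\ell_2$-norm of the disturbance are
$$W_T=\sum_{t\le T}\|E^t\|^2,\qquad \mathcal E_T=(\mathbb EW_T)^{1/2}.$$

**Definition 1 (Bounded power).** The disturbance has *bounded power* if $\sup_T\mathbb E[(W_T/T)^\alpha]<\infty$ for some $\alpha>1$. Its power at arm $k$ is then
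$$\sigma_k^2=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}|E^t_k|^2 .$$

This includes every deterministic or adaptive disturbance with $W_T\le\text{const}\cdot T$. It also includes every stationary process with a finite moment of order greater than two. The agent knows neither $\alpha$ nor the $\sigma_k$.

### 2.1 Relation to Gaussian bandits and to prediction with experts

Let $g_k^t$ be independent circular complex Gaussian variables with $\mathbb E|g^t_k|^2=1$. The choice $E_k^t=\sigma_kg_k^t$ gives exactly the model of [3], since a rotation does not change the law of $g^t$.

The choice $E^t_k=\sigma\sqrt{p^t_k}\,g^t_k$ describes a system whose response fluctuates between experiments. A spreading agent then sees every arm with variance $\sigma^2$, as in prediction with experts, while a non-spreading agent faces an ordinary bandit. Our adversary can move between these regimes as it pleases.

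## 3 Regret lower bound

Call a policy *uniformly efficient* if $R(T)=o(T^a)$ for all $a>0$ on every Gaussian instance of [3] with a unique best arm. On these instances such a policy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{k\ne k^\star}\frac{\sigma_k^2}{\Delta_k};\tag{2}$$
see [4] and Table 1 of [3]. Gaussian noise has bounded power, so (2) also limits what can be guaranteed in our model.

For problem-independent bounds, fix $K$, $T$ and $\mathcal E>0$. Let $R^\star$ and $Q^\star$ be the minimax values of $R(T)$ and $Q(T)$ over all means with $\beta\le1$ and all disturbances with $\mathcal E_T\le\mathcal E$.

**Theorem 1 (Regret lower bound).**

(a) If $\mathcal E\sqrt{\log K}\le T$, then $R^\star\ge c\,\mathcal E\sqrt{\log K}$ for a universal $c>0$.

(b) If $K\to\infty$ and $\mathcal E\sqrt{\log K}/T\to0$, then $Q^\star\ge(2-o(1))\,\mathcal E\sqrt{\log K}$.

(c) If $\mathcal E\sqrt K\le T$, every non-spreading policy has $R(T)\ge\mathcal E\sqrt K/12$ on some instance of this class.

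Table 1 collects the bounds. Section 4 shows that one policy attains both entries of its last row, the second up to a constant factor and an additive $O(\log K)$.

**Table 1: Regret lower bounds.**

| | Bounded power: coefficient of $\log T$ | $\ell_2$-norm $\mathcal E$: order of the regret |
|---|---|---|
| Non-spreading | $\sum_{k\ne k^\star}\Delta_k/\log(1+\Delta_k^2/\sigma_k^2)$ [5] | $\mathcal E\sqrt K$ |
| Spreading | $\sum_{k\ne k^\star}\sigma_k^2/\Delta_k$ [3, 4] | $\mathcal E\sqrt{\log K}$ |

The phase must be hidden. The next statement applies in particular when the input phases are fixed in advance.

**Proposition 1.** If $E^t$ may depend on $\omega_t$, every uniformly efficient policy has linear regret for some $\mu$ and some disturbance of bounded power.

## 4 The Certified Power Iteration (CPI) algorithm

CPI has two components, which share the available power. A power iteration searches for the best arm and controls the worst case. A monitor uses a small amount of power to certify the best arm at the Gaussian price.

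### 4.1 Power iteration with random phases

This component does not need to know the arms, so we describe it more generally. Let $A\in\mathbb C^{K\times K}$ be an unknown normal matrix and $\beta=\|A\|$. The agent chooses a unit vector $u^t$, the environment chooses $E^t$ knowing $u^t$, and the agent observes
$$Y^t=Au^t+\omega_tE^t.\tag{3}$$
Put $Q(T)=\mathbb E\sum_{t\le T}(\beta^2-\|Au^t\|^2)$.

The bandit is the case $A=\operatorname{diag}(\mu)$. The agent plays $p^t_k=|u^t_k|^2$ and sets $Y^t_k=u^t_kX^t_k$, or $Y_k^t=0$ if $u_k^t=0$. This gives (3) with a disturbance of no larger norm.

A *batch* of length $n$ holds $u$ fixed for $n$ rounds and averages the outputs into $\bar y$. It then replaces $u$ by $\bar y/\|\bar y\|$, or keeps $u$ if $\bar y=0$. For the bandit, this multiplies each $p_k$ by the squared magnitude of the arm's average outcome and renormalizes.

**Theorem 2 (Dissipation inequality).** Start from a uniformly random unit vector and run batches of length $n$. For every normal $A$, every disturbance and every $T$,
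$$Q(T)\le n\beta^2L+\frac{\mathcal E_T^2}{n}.\tag{4}$$
Consequently $Q^\star\le2\mathcal E\sqrt L+L$. If $K\to\infty$, $\mathcal E/\sqrt{\log K}\to\infty$ and $\mathcal E\sqrt{\log K}/T\to0$, then
$$Q^\star=(2+o(1))\,\mathcal E\sqrt{\log K}.$$

The proof rests on Jensen's formula: for $a,b\in\mathbb C$ and a uniform phase $\omega$,
$$\mathbb E\log|a+\omega b|=\log\max\{|a|,|b|\}\ge\log|a|.\tag{5}$$
However large the disturbance is, it cannot reduce the expected logarithm of the component along the leading eigenvector. It can only inflate the normalization, and it pays for this in energy. Random signs would not suffice for this argument, since $\log|a+b|+\log|a-b|=-\infty$ when $b=a$.

Algorithm 1 tunes the batch length without knowing $\mathcal E_T$, $\beta$ or $T$.

> **Algorithm 1: Randomized Power Iteration (RPI)**
>
> 1. For $\tau=2,4,8,\dots$, run a *stage*.
> 2. Within a stage, for $n=2,4,8,\dots$, run an *epoch*. Draw a new uniform unit vector and run batches of length $n$. Call a batch *weak* if $n\|\bar y\|<\tau$. End the epoch after $\lceil6L\rceil$ weak batches.
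> 3. Number the rounds from the start of the stage. Abandon the stage after the first round $t$ at which
> $$\|Y^t\|^2>\tau^2L\qquad\text{or}\qquad\sum_{2s\le t}\|Y^{2s}-Y^{2s-1}\|^2>\tau^2L .$$

**Lemma 1.** If $A$ is normal and $0<\beta\le1$, then RPI satisfies $Q(T)/\beta\le C(\mathcal E_T\sqrt L+L)$ for every disturbance and every $T$, where $C$ is universal.

### 4.2 Statistics of Gaussian quality

Under Gaussian noise of power $\sigma_k^2$, an estimate of $\mu_k$ with variance $1/c$ costs cumulative power $c\sigma_k^2$. The monitor obtains an equally good estimate at the same price under any disturbance. It is an automatic gain control, which adjusts the power until the outcomes have a prescribed mean square.

*Frame* $i$ consists of the $n=2^i$ rounds $2^i\le t<2^{i+1}$. It is *active* if $i\ge2$ and $i^3L\le\sqrt n$. In an inactive frame the monitor requests no power.

In an active frame, the monitor is given *precisions* $c_{k,i}\in[i^{-1/4},i^2]$, chosen before the frame begins. It requests powers $\rho^t_k$, and the policy will ensure that $p^t_k\ge\rho^t_k$. Let $\hat X^t_k$ be the projection of $X^t_k$ onto the disc of radius $n^{3/4}/\sqrt{c_{k,i}}$ centred at zero. The requests start at $4^{-i}/K$ and evolve by
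$$\rho_k^{t+1}=\rho^t_k\left(1-\gamma+\gamma\,\frac{c_{k,i}|\hat X^t_k|^2}{n}\right),\qquad\gamma=\frac{i^2L}{n}.\tag{6}$$

If an update, including the last one, makes the sum of the requests exceed $i^{-6}$, the monitor *halts* and requests nothing for the rest of the frame. An active frame without a halt is *complete*. A complete frame produces the estimates $\bar X_{k,i}=n^{-1}\sum_t\hat X_k^t$.

Write $P_{k,i}=n^{-1}\sum_t|E^t_k|^2$, with the sum over frame $i$, and $P_i=\sum_kP_{k,i}$.

**Lemma 2.** There are $i_0$ and $C$, depending only on $\max\{1,\beta\}$, such that the following hold in every active frame $i\ge i_0$. Here $c=c_{k,i}$.

(a) There is a random variable $N_{k,i}$, determined by the end of the frame, such that $|\bar X_{k,i}-\mu_k-N_{k,i}|\le C2^{-i/2}$ whenever the frame is complete. For every $\theta\in\mathbb C$, conditionally on the past before the frame,
$$\mathbb E\Big[\mathbf 1\{\text{complete}\}\exp\big(2c\operatorname{Re}(\bar\theta N_{k,i})-(1+C/i)\,c|\theta|^2\big)\Big]\le1 .$$

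(b) The requests in the frame satisfy $\mathbb E\sum_t\rho^t_k\le(1+C/i)\,\mathbb E[cP_{k,i}]+2^{1-i}$.

(c) For every $T$, the total power requested in the rounds $t\le T$ of the frame is at most $2^{1-i}+2\sqrt{W_T}/i^2$.

(d) If the monitor halts, then $1+2i^2P_i\ge2^i/(i^8L)$.

We can now state the policy. Put $\varepsilon_i=i^{-1/8}$ and $\ell_i=\log(K2^i)$.

> **Algorithm 2: CPI.** Keep a single copy of RPI, paused when it is not in use. In frame $i$:
>
> 1. Let $s$ be the smallest integer with $\sqrt i\le s<i$ such that frames $s,\dots,i-1$ are all complete. If it exists, compute
> $$z_k=\sum_{f=s}^{i-1}c_{k,f},\qquad\hat\mu_k=\frac1{z_k}\sum_{f=s}^{i-1}c_{k,f}\bar X_{k,f},\qquad r_k=\sqrt{\frac{(1+\varepsilon_i)\ell_i}{z_k}}.$$
> 2. Call the frame *certified with leader $j$* if $s$ exists, $z_k\ge\sqrt i$ for all $k$, and $|\hat\mu_j|-r_j>|\hat\mu_k|+r_k$ for all $k\ne j$.
> 3. If the frame is certified, set $c_{j,i}=i^2$. For $k\ne j$, let $c_{k,i}$ be the point of $[i^{-1/4},i^2]$ nearest to
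> $$\frac{(1+4\varepsilon_i)\log2}{(|\hat\mu_j|-|\hat\mu_k|)^2}.$$
> If it is not certified, set every $c_{k,i}=i^2$.
> 4. If frame $i$ or frame $i-1$ is certified, let $q^t$ put all its mass on the most recent leader. Otherwise let RPI choose $u^t$, set $q^t_k=|u^t_k|^2$, and return $Y^t_k=u^t_kX_k^t$ to it.
> 5. Run the monitor and play $p^t=(1-\sum_k\rho^t_k)\,q^t+\rho^t$.

The only input of CPI is $K$, and each round takes $O(K)$ arithmetic operations.

### 4.3 Optimality of CPI

**Theorem 3 (Upper bound).** CPI has both of the following properties.

(a) For every $\mu\in\mathbb C^K$ with a unique best arm, and every disturbance of bounded power,
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k\ne k^\star}\frac{\sigma_k^2}{\Delta_k}.$$

(b) There is a universal $C$ such that, for every $\mu$ with $\beta\le1$, every disturbance and every $T$,
$$R(T)\le C\big(\mathcal E_T\sqrt{\log K}+\log K\big).$$

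Part (a) matches (2). Thus independent Gaussian noise is a least favourable disturbance among all adaptive disturbances with the same powers. Protection against the rest of this class costs nothing to first order.

Part (b) matches Theorem 1(a) whenever $\sqrt{\log K}\le\mathcal E\le T/\sqrt{\log K}$. It says that the map from disturbance to regret has finite gain. In particular, a disturbance of finite energy causes bounded regret. For the Gaussian model of [3], it gives the problem-independent bound $O\big(\sqrt{T\log K\sum_k\sigma_k^2}+\log K\big)$ with unknown variances.

## 5 Application to gain estimation of dynamical systems

Let $G$ be a stable linear system, excited by a multisine with $K$ frequencies. As in [3], we use the frequency-domain relation $Y_k=\mu_kU_k+E_k$, where $\mu_k$ is the response of $G$ at the $k$th frequency. Then $\beta$ is the $\mathcal H_\infty$-norm of $G$ on the frequency grid.

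Shifting all the sinusoids by one common random phase gives (1). With a unitary Fourier transform, $W_T$ is at most the time-domain energy of the disturbance. The disturbance may include drift, periodic interference, impulses, or any function of earlier experiments. It may not include effects driven by the current phase.

Model (3) also covers finite experiments started from rest, including their transients. Reversing the output in time turns the Toeplitz matrix of $G$ into a real symmetric matrix, whose norm is the gain over the experiment [16]. A complex input is then applied as two real experiments, and both disturbances must be fixed before the phase is drawn.

For even $T$, run RPI for $T/2$ rounds and select one of these rounds uniformly. Hold its input for the remaining $T/2$ rounds, and let $\hat\beta$ be the norm of the average output.

**Corollary 1.** For every normal $A$ with $\beta\le1$ and every disturbance,
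$$\mathbb E|\hat\beta-\beta|\le C\,\frac{\mathcal E_T\sqrt{\log K}+\log K}{T}.$$
Conversely, if $\mathcal E\sqrt{\log K}\le T$, every adaptive experiment and estimator has expected error at least $\mathcal E\sqrt{\log K}/(6T)$ for some diagonal $A$ with $\beta\le1$ and some disturbance with $\mathcal E_T\le\mathcal E$.

The estimator is therefore consistent whenever the expected energy of the disturbance is $o(T^2)$.

## 6 Conclusions

The optimal Gaussian regret under weighted information can be attained against arbitrary adaptive disturbances of the same power. The same policy is minimax optimal in terms of the disturbance energy, and in that sense spreading is far more valuable than the logarithmic constants suggest. One hidden phase per round suffices for both results.

Some questions remain. Our bounds hold in expectation, and we have not optimized the lower-order terms of CPI. The sharp constant in Theorem 2 uses a batch length tuned to $\mathcal E$. Finally, Theorem 1 uses a disturbance that reacts to the power profile, and we do not know whether the factor $\sqrt{\log K}$ is needed for disturbances fixed in advance.

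# Appendix

The regret up to round $T$ does not depend on later disturbances. When proving a bound in terms of $\mathcal E_T$, we therefore set $E^t=0$ for $t>T$, and we assume $\mathcal E_T<\infty$.

## A Proof of Theorem 1 and Proposition 1: regret lower bounds

Let $\sigma^2=\mathcal E^2/T$ and $E_k^t=\sigma\sqrt{p^t_k}\,g_k^t$, as in Section 2.1. Then $\mathcal E_T=\mathcal E$ and $X^t_k=\mu_k+\sigma\omega_tg^t_k$. The variables $\omega_tg_k^t$ are independent standard complex Gaussians, independent of the phases.

For $m>0$, put $\Delta=\mathcal E\sqrt m/T$, so that $m=T\Delta^2/\sigma^2$. Each choice of $m$ below gives $\Delta\le1$. Under $\mathbb P_0$ let all means equal $1-\Delta$, and under $\mathbb P_k$ raise the $k$th mean to 1. Define
$$s=\frac1{KT}\sum_k\sum_{t\le T}\mathbb E_kp^t_k .$$
Averaged over $k$, the regrets are
$$R(T)=\mathcal E\sqrt m\,(1-s),\qquad Q(T)=(2-\Delta)R(T).\tag{7}$$

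**Parts (a) and (b).** Reveal all outcomes to the agent, including those of arms without power. Let $\Lambda_k=d\mathbb P_k/d\mathbb P_0$ for the $T$ rounds. Under $\mathbb P_k$, the variable $\log\Lambda_k$ is normal with mean $m$ and variance $2m$. For any $h$,
$$\mathbb E_kp_k^t\le\mathbb P_k(\log\Lambda_k>h)+e^h\,\mathbb E_0p^t_k .$$
For large $K$, take $\varepsilon=(\log K)^{-1/3}$, $m=(1-2\varepsilon)\log K$ and $h=(1-\varepsilon)\log K$. Chebyshev's inequality gives
$$s\le\frac2{\varepsilon^2\log K}+K^{-\varepsilon}\to0.$$
With (7), this proves (b), and it proves (a) for $K$ above a universal threshold.

For the remaining $K$, take $m=1/8$. Pinsker's inequality gives $s\le1/K+\sqrt{m/2}\le3/4$, which completes (a).

**Part (c).** Now reveal only the outcome of the arm played. The chain rule gives
$$\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\frac{\Delta^2}{\sigma^2}\sum_k\sum_{t\le T}\mathbb E_0p^t_k=m.$$
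By Pinsker's inequality and concavity, $s\le1/K+\sqrt{m/(2K)}$. For $m=K/8$ this is at most $3/4$, and (7) gives $R(T)\ge\mathcal E\sqrt K/12$. ∎

**Proposition 1.** Let $\lambda\in\mathbb C^K$ have unique best arm 1. Let $\mu$ agree with $\lambda$ except that $|\mu_2|>|\lambda_1|$. Under $\mu$, choose $E^t$ so that
$$\omega_tE_k^t=g^t_k+\mathbf 1\{k=2\}\sqrt{p^t_2}\,(\lambda_2-\mu_2).$$
This disturbance has bounded power, and the outcomes are those of the Gaussian instance with means $\lambda$. The policy therefore puts expected cumulative power $T-o(T)$ on arm 1, which is suboptimal for $\mu$. ∎

## B Proof of Theorem 2: dissipation inequality

Assume $\beta>0$. Since $A$ is normal, there is a unit vector $v$ with $v^*A=\lambda v^*$ and $|\lambda|=\beta$. For a unit vector $u$, define
$$V(u)=-\log|v^*u|^2\ge0,\qquad d(u)=1-\frac{\|Au\|^2}{\beta^2}\in[0,1].$$
If $u$ is uniform, then $|v^*u|^2$ has the $\mathrm{Beta}(1,K-1)$ law. Hence $\mathbb EV(u)=\sum_{j=1}^{K-1}1/j\le L$.

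Condition on the past at the start of a batch with input $u$, where $V(u)<\infty$. We have
$$\bar y=Au+\xi,\qquad\xi=\frac1n\sum_t\omega_tE^t .$$
The summands of $\xi$ are martingale differences, so
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2=\frac1{n^2}\,\mathbb E\sum_t\|E^t\|^2.\tag{8}$$

Next, $v^*\bar y=\lambda v^*u+\sum_t\omega_t(v^*E^t/n)$, and each coefficient $v^*E^t$ is determined before $\omega_t$ is drawn. By (5), the logarithms of the moduli of the partial sums form a submartingale. Their positive parts are integrable by (8). Therefore
$$\mathbb E\log|v^*\bar y|^2\ge\log\beta^2-V(u).$$
In particular, $v^*\bar y\ne0$ almost surely. For $u^+=\bar y/\|\bar y\|$, the inequality $\log x\le x-1$ and (8) give
$$\mathbb EV(u^+)\le V(u)+\mathbb E\log\frac{\|\bar y\|^2}{\beta^2}\le V(u)-d(u)+\frac{\mathbb E\|\xi\|^2}{\beta^2}.$$

Consider any run of batches in which the decision to start a batch is made before that batch. Sum the last inequality over the first $J$ batches of the run, use $V\ge0$, and let $J\to\infty$. This gives
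$$\mathbb E\sum_{\text{batches}}d(u)\le L+\frac1{n^2\beta^2}\,\mathbb E\sum_{t\text{ in the run}}\|E^t\|^2.\tag{9}$$

Multiplying by $n\beta^2$ proves (4). For $\beta\le1$, the choice $n=\lceil\mathcal E/\sqrt L\rceil$ gives $Q^\star\le2\mathcal E\sqrt L+L$. Theorem 1(b) then yields the last assertion. ∎

## C Proof of Lemma 1: self-tuning

Call $\beta d(u^t)$ the *cost* of round $t$. The expected cost of the first $T$ rounds is $Q(T)/\beta$.

### C.1 A stage that is never abandoned

Fix $\tau\ge2$ and run step 2 of Algorithm 1 forever, against a disturbance of expected total energy $w$. We claim that
$$\text{the expected total cost is at most }31\tau L+5w/\tau.\tag{10}$$

For the epoch with batch length $n$, write $x=n\beta$. Let $\pi_n$ be the probability that this epoch is reached, $w_n$ the expected energy in it, and $D_n$ the expected sum of $d(u)$ over its batches. The last two quantities count zero when the epoch is not reached. The expected cost of the epoch is $xD_n$, and (9) gives
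$$D_n\le L\pi_n+w_n/x^2.\tag{11}$$

**Epochs with $x\le\tau/2$.** A batch that is not weak has $n\|\xi\|\ge\tau/2$. By (8) and Markov's inequality, the expected number of such batches is at most $4w_n/\tau^2$. There are at most $7L$ weak batches. The expected cost is thus at most $7xL+2w_n/\tau$. The terms $7xL$ sum to at most $7\tau L$ over these epochs.

**Epochs with $x>\tau/2$.** Put $y_n=xL\pi_n$. By (11), the expected cost is at most $y_n+2w_n/\tau$. The $y_n$ with $x<4\tau$ sum to at most $8\tau L$.

If $x\ge4\tau$, a weak batch has $\|\bar y\|<\beta/4$. This requires $d(u)>3/4$ or $\|\xi\|>\beta/4$. Reaching the next epoch takes at least $6L$ weak batches, so
$$6L\pi_{2n}\le\tfrac43D_n+16w_n/x^2\le\tfrac43L\pi_n+18w_n/x^2 .$$
It follows that
$$y_{2n}\le\frac{y_n}2+\frac{6w_n}x\le\frac{y_n}2+\frac{3w_n}{2\tau}.$$
The first epoch with $x\ge4\tau$ has $x<8\tau$, because the initial epoch has $x=2\beta\le2$. Hence the $y_n$ with $x\ge4\tau$ sum to at most $16\tau L+3w/\tau$. Adding the contributions proves (10).

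### C.2 An actual stage

Condition on the past at the start of stage $\tau$. Put $B=\tau^2L\ge4$, and let $\nu\le\infty$ be the last round of the stage. Define
$$\tilde E^t=E^t\,\mathbf 1\{t\le\nu,\ \|E^t\|\le2\sqrt B\}.$$
This is determined before $\omega_t$ is drawn, so it is a valid disturbance. If $t\le\nu$ and $\|E^t\|>2\sqrt B$, then $\|Y^t\|>\sqrt B$ and $t=\nu$. Thus $\tilde E^t=E^t$ for $t<\nu$.

Run the procedure of Section C.1 against $\tilde E$, with the same randomness up to round $\nu$. Its inputs agree with those of the actual stage through round $\nu$. Write $\tilde Y^t$ for its outputs. Batches have even length, so rounds $2s-1$ and $2s$ share an input, and
$$\mathbb E\|\tilde Y^{2s}-\tilde Y^{2s-1}\|^2=\mathbb E\|\tilde E^{2s-1}\|^2+\mathbb E\|\tilde E^{2s}\|^2 .$$

On every path, the squared differences of the pairs ending before $\nu$ sum to at most $B$. The pair containing $\nu$ contributes at most $16B$, and later pairs contribute nothing. Hence $w\le17B$. By (10), the conditional expected cost of the stage is at most $116\,\tau L$.

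### C.3 Summing over stages

A stage is abandoned only if its disturbance energy exceeds $B/4$. Indeed, $\|Y^t\|>\sqrt B$ implies $\|E^t\|>\sqrt B-1\ge\sqrt B/2$, and the sum over pairs is at most twice the energy.

So a stage $\tau\ge4$ is reached only if $\tau<4\sqrt{W_T/L}$. The values of $\tau$ that are reached sum to at most $2+8\sqrt{W_T/L}$. Therefore
$$Q(T)/\beta\le116L\big(2+8\,\mathbb E\sqrt{W_T/L}\big)\le C(L+\mathcal E_T\sqrt L).\qquad∎$$

## D Proof of Lemma 2: statistics of Gaussian quality

Fix an active frame and an arm, and drop the index $k$. Let $\rho^0=4^{-i}/K$ denote the initial request, and put
$$\Gamma=\frac{n^{3/4}}{\sqrt c},\qquad y_t=\frac{c|\hat X^t|^2}{n}\le\sqrt n .$$
Since the frame is active, $\gamma\sqrt n\le1/i$ and $K\rho^0\le i^{-6}$. Also $K\rho^0/\gamma\le2^{-i}$. Choose $i_0$ so that $i^2\beta^2/n\le\min\{1/4,1/i\}$ and $\Gamma\ge2\beta$ for $i\ge i_0$. All sums below run over rounds of the frame in which the monitor operates.

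**Parts (b)–(d).** Summing (6) up to any such round $t$ gives
$$\frac{\rho^{t+1}}\gamma+\sum_{s\le t}\rho^s=\frac{\rho^0}\gamma+\sum_{s\le t}\rho^sy_s.\tag{12}$$
Given everything before $\omega_s$, the mean of $|X^s|^2$ is $|\mu|^2+|E^s|^2/p^s$. Since $p^s\ge\rho^s$ and $|\hat X^s|\le|X^s|$, taking expectations in (12) yields
$$\Big(1-\frac{i^2\beta^2}n\Big)\mathbb E\sum_s\rho^s\le2^{-i}+\mathbb E[cP_{k,i}].$$
This proves (b).

On every path we also have $\rho^sy_s\le\rho^s/2+2i^2|E^s|^2/n$. Inserting this in (12) and summing over the arms gives
$$\frac1\gamma\sum_k\rho_k^{t+1}+\frac12\sum_k\sum_{s\le t}\rho_k^s\le2^{-i}+\frac{2i^2}n\sum_{s\le t}\|E^s\|^2 .$$
At a halt, the first term exceeds $n/(i^8L)$, which proves (d).

The same inequality bounds the power requested up to $T$ by $2^{1-i}+4i^2W_T/n$. The halting rule bounds it by $n/i^6$. Since $\min\{a+b,b'\}\le a+\sqrt{bb'}$ for nonnegative numbers, (c) follows.

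**Part (a).** For $0\le y\le\sqrt n$,
$$\log(1-\gamma+\gamma y)\ge\log(1-\gamma)+\log(1+\gamma y)\ge-\frac\gamma{1-\gamma}+\frac{\gamma y}{1+1/i}.$$
In a complete frame the final request is at most 1. The left sides, evaluated at $y_t$, therefore sum to at most $\log(K4^i)\le3iL$. Hence
$$\sum_ty_t\le\Big(1+\frac1i\Big)\Big(\frac n{1-\gamma}+\frac{3n}i\Big)\le\Big(1+\frac Ci\Big)n.\tag{13}$$

Let $\zeta_t$ be the projection of $\omega_tE^t/\sqrt{p^t}$ onto the disc of radius $\Gamma$, and set $N=n^{-1}\sum_t\zeta_t$. The projection is 1-Lipschitz, so $|\hat X^t-\zeta_t|\le\beta$.

If $|\hat X^t|<\Gamma/2$, neither projection changes its argument, and $\hat X^t-\zeta_t=\mu$. By (13), at most $C\sqrt n$ rounds of a complete frame have $|\hat X^t|\ge\Gamma/2$. This gives $|\bar X-\mu-N|\le C/\sqrt n$.

In a complete frame, (13) and the triangle inequality also give
$$\sum_t|\zeta_t|^2\le\Big(\sqrt{(1+C/i)\,n^2/c}+\beta\sqrt n\Big)^2\le\Big(1+\frac{C'}i\Big)\frac{n^2}c.\tag{14}$$

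The projection commutes with rotations, so $\zeta_t$ is $\omega_t$ times a number determined earlier. For $b\in\mathbb C$,
$$\mathbb Ee^{2\operatorname{Re}(\omega b)}=\sum_{j\ge0}\frac{|b|^{2j}}{(j!)^2}\le e^{|b|^2}.$$
Applying this in each round shows that
$$\exp\Big(2c\operatorname{Re}(\bar\theta N)-\frac{c^2|\theta|^2}{n^2}\sum_t|\zeta_t|^2\Big)$$
has conditional expectation at most 1. Together with (14), this proves (a). ∎

## E Proof of Theorem 3: regret upper bound

Step 5 of Algorithm 2 gives
$$R(T)\le\mathbb E\sum_{t\le T}\sum_kq^t_k\Delta_k+\mathbb E\sum_{t\le T}\sum_k\rho^t_k\Delta_k.\tag{15}$$
We first control the estimates, and then bound these two terms for each part of the theorem.

### E.1 Concentration of the estimates

**Lemma 3.** There are $i_1$ and $C$, depending only on $\max\{1,\beta\}$, with the following property. For $i\ge i_1$, $h>0$ and every arm $k$, the probability that the estimate of frame $i$ exists, has $z_k\ge\sqrt i$, and satisfies
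$$|\hat\mu_k-\mu_k|>\sqrt{\frac{(1+Ci^{-1/2})(h+5\log i)}{z_k}}+C2^{-\sqrt i/2}$$
is at most $e^{-h}$.

*Proof.* Fix an integer $s\in[\sqrt i,i)$, and let $F_s$ be the event that frames $s,\dots,i-1$ are complete. With sums over these frames, put
$$z=\sum_fc_{k,f},\qquad S=\sum_fc_{k,f}N_{k,f},\qquad a=(1+Ci^{-1/2})z .$$
Successive applications of Lemma 2(a) give
$$\mathbb E\big[\mathbf 1_{F_s}\exp(2\operatorname{Re}(\bar\theta S)-a|\theta|^2)\big]\le1 .$$
Integrate against the density $\pi^{-1}e^{-|\theta|^2}$ on $\mathbb C$ to obtain
$$\mathbb E\Big[\frac{\mathbf 1_{F_s}}{1+a}\exp\frac{|S|^2}{1+a}\Big]\le1 .$$

Since $z\le i^3$, we have $1+a\le i^4$ for large $i$. By Markov's inequality, the probability that $F_s$ holds and $|S|^2>(1+a)(h+5\log i)$ is at most $e^{-h}/i$.

If $z\ge\sqrt i$, then $1+a\le(1+C'i^{-1/2})z$. When the algorithm selects $s$, Lemma 2(a) also gives $|\hat\mu_k-\mu_k-S/z|\le C2^{-\sqrt i/2}$. A union bound over $s$ finishes the proof. ∎

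Let $M_i$ be the event that, in frame $i$, some arm has $z_k\ge\sqrt i$ and $|\hat\mu_k-\mu_k|>r_k$. Apply Lemma 3 with $h=\ell_i+2\log i$. We have $\ell_i\ge i\log2$ and $z_k\le i^3$. So, after enlarging $i_1$ independently of $K$, the threshold in the lemma is at most $r_k$. Hence
$$\mathbb P(M_i)\le2^{-i}i^{-2}\qquad(i\ge i_1).\tag{16}$$
Outside $M_i$, a leader certified in frame $i$ is the best arm.

### E.2 Proof of part (b)

Here $i_0$ and $i_1$ are universal, and we may assume $\beta>0$. The frames up to $\max\{i_0,i_1\}$ contribute a universal constant to (15).

By Lemma 2(c), the later requests contribute at most $C(1+\mathcal E_T)$. The later frames in which $q^t$ sits on a leader contribute at most
$$\sum_{i>i_1}2^i\big(\mathbb P(M_i)+\mathbb P(M_{i-1})\big)\le C .$$

It remains to treat the rounds that use RPI. Whether a round uses RPI is decided before that round. In such a round $p^t_k\ge|u^t_k|^2/2$, so RPI receives (3) with the disturbance $(u_k^tE_k^t/\sqrt{p^t_k})_k$, read as zero where $u_k^t=0$. This vector is determined before $\omega_t$ and has norm at most $\sqrt2\,\|E^t\|$.

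Continue this copy of RPI after round $T$ with zero disturbance. Lemma 1 and $R\le Q/\beta$ bound its contribution to (15) by $C(\mathcal E_T\sqrt L+L)$. Since $L\le3\log K$, part (b) follows. ∎

### E.3 Proof of part (a)

From now on, constants and the meaning of "large $i$" may depend on $K$, $\mu$ and the disturbance. All large frames are active.

Let $H_i$ be the event that frame $i$ is not complete. Bounded power implies $\sup_i\mathbb EP_i^\alpha<\infty$. By Lemma 2(d) and Markov's inequality, for large $i$,
$$\mathbb P(H_i)\le C\,(i^{10}2^{-i})^\alpha.\tag{17}$$

**The first term of (15).** We claim that, for large $i$ and outside $M_i\cup M_{i-1}\cup H_{i-1}$, the profile $q^t$ sits on $k^\star$ throughout frame $i$.

This is clear if frame $i$ or frame $i-1$ is certified. If frame $i-1$ is not certified, all its precisions equal $(i-1)^2$. As it is complete, every $z_k$ in frame $i$ is at least $(i-1)^2$. Every radius is then smaller than $\frac14\min_{k\ne k^\star}\Delta_k$, so outside $M_i$ frame $i$ is certified. This proves the claim.

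The first term of (15) is therefore at most
$$C+\beta\sum_{i\text{ large}}2^i\big(\mathbb P(M_i)+\mathbb P(M_{i-1})+\mathbb P(H_{i-1})\big).$$
This is finite by (16), (17) and $\alpha>1$.

**The precisions.** Let $G_i$ be the event that both of the following hold:

- all frames in $[i^{1/4},i)$ are complete;
- for every $f\in[\sqrt i,i]$, the estimates computed at the start of frame $f$ satisfy $\max_k|\hat\mu_k-\mu_k|\le f^{-1/5}$.

Under the first condition, the estimates of such a frame $f$ have $z_k\ge f^{3/4}/2$ for large $i$, because every earlier precision used in them is at least $f^{-1/4}$. Lemma 3 with $h=f^{1/4}$ then gives
$$\mathbb P(G_i^c)\le\sum_{f\ge i^{1/4}}\mathbb P(H_f)+Ki\,e^{-i^{1/8}} .$$
By (17), this decays faster than every power of $i$.

Suppose $G_i$ holds and $i$ is large. Each frame $f\in[\sqrt i,i)$ is either uncertified or has leader $k^\star$. Since $f^{-1/5}=o(\varepsilon_f)$ and $\varepsilon_f\ge\varepsilon_i$, in both cases
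$$c_{k^\star,f}=f^2,\qquad c_{k,f}\ge\frac{(1+3\varepsilon_i)\log2}{\Delta_k^2}\quad(k\ne k^\star).$$
In frame $i$ we thus have $r_{k^\star}=O(i^{-1/2})$, and for $k\ne k^\star$,
$$r_k^2\le\Delta_k^2\,\frac{(1+\varepsilon_i)(i\log2+\log K)}{(1+3\varepsilon_i)(i-\sqrt i-1)\log2}\le\Delta_k^2(1-\varepsilon_i).$$

The estimation errors and $r_{k^\star}$ are $o(\varepsilon_i)$. Hence frame $i$ is certified with leader $k^\star$, and uniformly on $G_i$,
$$c_{k,i}=(1+o(1))\frac{\log2}{\Delta_k^2}\qquad(k\ne k^\star).$$

**The second term of (15).** Fix $k\ne k^\star$. By Hölder's inequality,
$$\mathbb E[c_{k,i}P_{k,i}]\le(1+o(1))\frac{\log2}{\Delta_k^2}\,\mathbb EP_{k,i}+i^2(\mathbb EP_i^\alpha)^{1/\alpha}\,\mathbb P(G_i^c)^{1-1/\alpha}.$$
The last term is summable in $i$.

Put $a_i=2^{-i}\,\mathbb E\sum_{t<2^i}|E_k^t|^2$. Then $\mathbb EP_{k,i}=2a_{i+1}-a_i$, $a_0=0$, and $\limsup_ia_i\le\sigma_k^2$. Consequently
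$$\sum_{i=0}^I\mathbb EP_{k,i}=\sum_{i=1}^Ia_i+2a_{I+1}\le(\sigma_k^2+o(1))\,I .$$
Take $I=\lfloor\log_2T\rfloor$ and apply Lemma 2(b):
$$\mathbb E\sum_{t\le T}\rho^t_k\le\Big(\frac{\sigma_k^2}{\Delta_k^2}+o(1)\Big)\log T .$$
Multiplying by $\Delta_k$ and summing over $k\ne k^\star$ completes the proof. ∎

## F Proof of Corollary 1: gain estimation

Let $u$ be the selected input, and write the final average output as $Au+\xi$. Then
$$|\hat\beta-\beta|\le\beta-\|Au\|+\|\xi\| .$$
By (8), $\mathbb E\|\xi\|\le2\mathcal E_T/T$. If $\beta=0$ this suffices. If $\beta>0$, then $\beta-\|Au\|\le(\beta^2-\|Au\|^2)/\beta$, whose expectation is $2Q(T/2)/(\beta T)$. Lemma 1 gives the upper bound.

For the lower bound, use the disturbance of Appendix A, with $p_k^t=|u_k^t|^2$, and reveal all outcomes. Put $m=\frac12\log K$ and $\Delta=\mathcal E\sqrt m/T\le1$. Under $\mathbb P_0$ let all means be zero. Under $\mathbb P_k$ let the $k$th mean be $\Delta$ and the others zero.

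The likelihood ratios $\Lambda_k$ are independent under $\mathbb P_0$, and $\mathbb E_0\Lambda_k^2=e^{2m}=K$. The uniform mixture $\bar{\mathbb P}$ of the $\mathbb P_k$ therefore satisfies
$$\chi^2(\bar{\mathbb P}\|\mathbb P_0)=\frac{K-1}K<1 .$$
Its total variation distance from $\mathbb P_0$ is at most $1/2$. Every estimator then has
$$\mathbb E_0|\hat\beta|+\bar{\mathbb E}|\hat\beta-\Delta|\ge\frac\Delta2 .$$
On one of these instances, the expected error is at least $\Delta/4\ge\mathcal E\sqrt{\log K}/(6T)$. ∎
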